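# A Short Convergence Proof for a Branch-and-Bound Algorithm for Sums of Products of Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Zhu, and Yin gave a branch-and-bound algorithm for maximizing a sum of products of ratios of affine functions over a nonempty polytope, where the affine functions are positive on the polytope's bounding rectangle. We give a short, self-contained proof of its global convergence. First, a two-line application of $\ln s\le s-1$ shows that their relaxation exceeds the objective by a factor of at most $e^{L\Theta}$, where $L$ is a constant and $\Theta$ is the longest edge of the current rectangle. Second, bisection produces only finitely many rectangles above any given size, and convergence follows. The same inequality gives their error estimate with the constant 3 replaced by 1. Finally, we show that their logarithmic iteration bound is false. For a fixed instance with $N$ variables, the number of iterations is $O(\varepsilon^{-N/2})$ as the tolerance $\varepsilon$ tends to zero, and this order is attained.

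## 1. Introduction

We study the problem

$$
(\mathrm{FP}):\qquad v=\max_{x\in D}\ g(x),\qquad g=\sum_{j=1}^p g_j,\qquad g_j=\prod_{t=1}^m\frac{f_{jt}}{h_{jt}},
$$

where $D=\{x\in\mathbb R^N: Ax\le b\}$ is nonempty and bounded, and the functions $f_{jt},h_{jt}$ are affine. As in Section 2 of Qiu, Zhu, and Yin [1], these functions are assumed positive on the smallest rectangle $X^0$ containing $D$. Remark 1 treats positivity on $D$ alone.

Sums of linear ratios and linear multiplicative programs are special cases of (FP); see [2] for applications and [3–5] for earlier branch-and-bound methods. The algorithm of [1] writes each $g_j$ as the exponential of a signed sum of logarithms and replaces these functions by tangents and chords. The main theorem, [1, Theorem 2], states that the algorithm either stops at an $\varepsilon$-optimal point or generates a sequence whose accumulation points are globally optimal.

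General convergence theorems for branch-and-bound are given by Horst and Tuy [6], Balakrishnan, Boyd, and Balemi [7] (see also [8]), and Scholz [9]. They assume that the bounds become tight on small sets, and verifying this assumption is most of the work for (FP). In [1], the gap is split into errors for the numerators, the denominators, and the exponentials. These errors are maximized in closed form, passed to the limit, and recombined. The proof then extracts subsequences, and a second calculation gives a quantitative error bound. The general theory of Bompadre and Mitsos [11] likewise follows approximation errors through each sum, product, and composition.

Our aim is to show that this error analysis is unnecessary for convergence. We bound each term of the relaxation by its largest value and compare that constant directly with $g_j(x)$. The exponential chord then needs no error estimate, and the logarithms take one line each. The resulting inequality also replaces the second calculation of [1]. We know of no earlier proof for this relaxation along these lines.

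Several ingredients are familiar. Bounding by endpoint values is the idea of interval arithmetic [12], and multiplicative comparisons underlie the approximation schemes of [13, 14]. The finiteness argument for bisection is standard [7–9]; we count by tree depth, as Rashwan [10] does for polyblock methods. The effect of second-order bounds on the number of rectangles is known from the cluster problem [15, 16]. No result from these works is needed below.

Section 2 proves the inequality, and Section 3 deduces the main theorem. These two sections contain the whole convergence proof. Section 4 treats the complexity statements of [1], Section 5 gives a counterexample to its iteration bound, and Section 6 concludes.

## 2. The Linearizing Technique

We recall the relaxation of [1]. Let $X=[\underline x,\bar x]\subseteq X^0$ be a rectangle with longest edge length $\Theta(X)$. Superscripts $l$ and $u$ denote the minimum and maximum of a function over $X$. A chord over a one-point interval means the tangent at that point.

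Let $T_{jt}$ be the tangent to $\ln$ that is parallel to its chord over $[f_{jt}^l,f_{jt}^u]$. By the mean value theorem,

$$
T_{jt}(s)=\ln c_{jt}+\frac{s-c_{jt}}{c_{jt}}\qquad\text{with }c_{jt}\in[f_{jt}^l,f_{jt}^u].
$$

(In the notation of [1], $c_{jt}=1/k^1_{jt}$.) Let $S_{jt}$ be the chord of $\ln$ over $[h_{jt}^l,h_{jt}^u]$, and put

$$
\varphi_j(x)=\sum_{t=1}^m\big[T_{jt}(f_{jt}(x))-S_{jt}(h_{jt}(x))\big].
$$

Let $E_j$ be the chord of $\exp$ over $[\varphi_j^l,\varphi_j^u]$. The relaxation is the linear program

$$
(\mathrm{LRP}):\qquad UB(X)=\max_{x\in X\cap D}Ug(x),\qquad Ug(x)=\sum_{j=1}^pE_j(\varphi_j(x)),
$$

with $UB(X)=-\infty$ if $X\cap D$ is empty.

Write $\partial_i$ for the coefficient of $x_i$ in an affine function, and set

$$
\lambda_{ji}=\sum_{t=1}^m\left(\frac{|\partial_if_{jt}|}{\min_{X^0}f_{jt}}+\frac{|\partial_ih_{jt}|}{\min_{X^0}h_{jt}}\right).
$$

Fix $L>0$ with $L\ge\sum_i\lambda_{ji}$ for all $j$. An affine function $f$ has $f^u-f^l=\sum_i|\partial_if|(\bar x_i-\underline x_i)$, so

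$$
\rho_j:=\sum_{t=1}^m\left(\frac{f_{jt}^u-f_{jt}^l}{f_{jt}^l}+\frac{h_{jt}^u-h_{jt}^l}{h_{jt}^l}\right)\le\sum_{i=1}^N\lambda_{ji}(\bar x_i-\underline x_i)\le L\Theta(X).\tag{1}
$$

**Theorem 1.** *For every rectangle $X\subseteq X^0$ and every $x\in X$,*

$$
g(x)\le Ug(x)\le e^{L\Theta(X)}g(x).
$$

*Proof.* Let $x,y\in X$, and omit the indices $j,t$. Since $T$ and $S$ are increasing and $\ln s\le s-1$,

$$
T(f(y))-\ln f(x)\le\ln\frac{c}{f^l}+\frac{f^u-c}{c}\le\frac{c-f^l}{f^l}+\frac{f^u-c}{f^l}=\frac{f^u-f^l}{f^l},
$$

$$
\ln h(x)-S(h(y))\le\ln\frac{h^u}{h^l}\le\frac{h^u-h^l}{h^l}.
$$

Summing over $t$ and maximizing over $y$ gives $\varphi_j^u\le\ln g_j(x)+\rho_j$. Therefore

$$
g_j(x)\le e^{\varphi_j(x)}\le E_j(\varphi_j(x))\le e^{\varphi_j^u}\le e^{\rho_j}g_j(x).\tag{2}
$$

Here the first three inequalities hold because $\ln$ is concave, $\exp$ is convex, and $E_j$ is increasing, respectively. Sum (2) over $j$ and apply (1). $\square$

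Since $g$ is bounded on $X^0$, the gap $Ug-g$ tends to zero uniformly as $\Theta(X)\to0$. This is [1, Theorem 1].

## 3. The Algorithm and Its Global Convergence

### 3.1. The Branch-and-Bound Algorithm

The following is the algorithm of [1], with $k$ counting the completed iterations (bisections). We allow any tolerance $\varepsilon\ge0$.

**Step 1.** Solve (LRP) on $X^0$ and call the solution $x^0$. Set $LB_0=g(x^0)$, $\Omega_0=\{X^0\}$, and $k=0$.

**Step 2.** Set $UB_k=\max\{UB(X):X\in\Omega_k\}$, with $\max\emptyset=-\infty$. If $UB_k-LB_k\le\varepsilon$, stop and return $x^k$.

**Step 3.** Choose $X^k\in\Omega_k$ with $UB(X^k)=UB_k$, and let $z^k$ be the solution of (LRP) already computed for it. Bisect a longest edge of $X^k$.

**Step 4.** Solve (LRP) on both halves. Let $x^{k+1}$ maximize $g$ among $x^k$, the new solutions, and those midpoints of the halves that lie in $D$. Set $LB_{k+1}=g(x^{k+1})$.

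**Step 5.** Form $\Omega_{k+1}$ from $\Omega_k$ by replacing $X^k$ with its halves and deleting any half $X$ with $UB(X)\le LB_{k+1}$. Increase $k$ by one and go to Step 2.

By construction, $LB_k$ is nondecreasing, $x^k,z^k\in D$, and $g(z^k)\le g(x^k)$. The symbol $x^k$ is used in [1] both for the best known point and for the relaxation solution, so we prove convergence for both.

### 3.2. Convergence Analysis

**Theorem 2.** *If the algorithm stops after $k$ iterations, then $g(x^k)\ge v-\varepsilon$. If it never stops, then $\varepsilon=0$, the values $g(x^k)$, $g(z^k)$, and $UB_k$ tend to $v$, and every accumulation point of $\{x^k\}$ or $\{z^k\}$ is a global maximizer of (FP).*

*Proof.* A maximizer of (FP) lies in some rectangle $X$ that is either in $\Omega_k$ or already deleted. By Theorem 1, $v\le UB(X)\le\max\{UB_k,LB_k\}$. This proves the first assertion.

If the algorithm does not stop at index $k$, then $UB_k>LB_k$, and Theorem 1 gives

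$$
g(z^k)\le g(x^k)\le v\le UB_k=Ug(z^k)\le e^{L\Theta(X^k)}g(z^k).\tag{3}
$$

Fix $r>0$, and let $n\ge0$ be the least integer with $2^{-n}\Theta(X^0)\le r$. If $\Theta(X^k)>r$, then the bisections of $X^k$ and of all its ancestors halve edges longer than $r$. Along one branch, this can happen at most $n$ times per coordinate. Thus $X^k$ has depth less than $Nn$ in the binary tree of bisections. No node is selected twice, so

$$
\#\{k:\Theta(X^k)>r\}<2^{Nn}.\tag{4}
$$

In an infinite run, (4) gives $\Theta(X^k)\to0$, so every term of (3) tends to $v$. Since $\varepsilon<UB_k-g(x^k)$ for all $k$, we get $\varepsilon=0$. The last assertion follows because $D$ is closed and $g$ is continuous on it. $\square$

**Remark 1.** If $f_{jt},h_{jt}$ are positive only on $D$, the logarithms in the relaxation of [1] may be undefined. To cover this case, take all extrema marked $l,u$ over $X\cap D$, and take the minima in $\lambda_{ji}$ over $D$. These extrema are values of linear programs, and (1) still holds. The proofs of Theorems 1 and 2 apply unchanged to this variant, with $x,y\in X\cap D$.

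## 4. Computational Complexity of the Algorithm

We first recover Theorems 3 and 4 of [1], which use the constants

$$
\widehat\varphi_j^u=\max_{x\in X^0}\varphi_j(x),\qquad\beta=3\max_i\sum_{j=1}^pe^{\widehat\varphi_j^u}\lambda_{ji}.
$$

Here $\varphi_j$ is the affine function built on $X$, as inequality (37) of [1] requires, so both constants depend on $X$.

**Theorem 3.** *For every $x\in X\subseteq X^0$,*

$$
Ug(x)-g(x)\le\sum_{i=1}^N\Big(\sum_{j=1}^pe^{\widehat\varphi_j^u}\lambda_{ji}\Big)(\bar x_i-\underline x_i).
$$

*In particular, if $X\in\Omega_k$ and $N\beta\,\Theta(X)\le\varepsilon$, then $UB(X)-LB_k\le\varepsilon/3$.*

*Proof.* By (2),

$$
E_j(\varphi_j(x))-g_j(x)\le e^{\varphi_j^u}(1-e^{-\rho_j})\le e^{\widehat\varphi_j^u}\rho_j.
$$

Sum over $j$ and apply (1). For the second assertion, take $x$ to be the computed solution of (LRP) on $X$, which satisfies $g(x)\le LB_k$. $\square$

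The constant $\beta$ is bounded uniformly in $X$. Indeed, the coefficient of $x_i$ in $\varphi_j$ has absolute value at most $\lambda_{ji}$, so $\varphi_j$ varies by at most $L\Theta(X^0)$ on $X^0$. Together with (1) and (2), this gives

$$
e^{\widehat\varphi_j^u}\le e^{2L\Theta(X^0)}\max_{X^0}g_j.\tag{5}
$$

Theorem 5 of [1] asserts that the number of iterations is at most

$$
N\left\lceil\log_2\frac{N\beta\,\Theta(X^0)}{\varepsilon}\right\rceil.\tag{6}
$$

The argument given there follows a single branch, so it bounds the depth of the tree rather than the number of bisections. Section 5 shows that the assertion itself is false. The following bound replaces it. Unlike the convergence proof, it uses second-order error estimates.

**Theorem 4.** *If $0<\varepsilon\le3v$, the number of iterations is less than*

$$
\Big(\max\big\{1,\ 2L\Theta(X^0)\sqrt{3v/\varepsilon}\big\}\Big)^N.
$$

*Proof.* On an interval of length $w$, a $C^2$ function $F$ differs from its chord, and from its tangent at any point of the interval, by at most $\frac12w^2\max|F''|$. For $F=\ln$, this gives $\varphi_j-\ln g_j\le\rho_j^2/2$ on $X$. Hence

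$$
e^{\varphi_j}-g_j\le\tfrac12\rho_j^2e^{\varphi_j^u}.
$$

By (2), $\varphi_j^u-\varphi_j^l\le\rho_j$, so the choice $F=\exp$ gives

$$
E_j(\varphi_j)-e^{\varphi_j}\le\tfrac12\rho_j^2e^{\varphi_j^u}.
$$

Adding these inequalities, summing over $j$, and using (1) and (2), we obtain

$$
Ug(x)-g(x)\le(L\Theta(X))^2e^{L\Theta(X)}g(x)\qquad(x\in X).
$$

Take $r=L^{-1}\sqrt{\varepsilon/(3v)}$, so that $Lr\le1$. If a selected rectangle had $\Theta(X^k)\le r$, then

$$
UB_k-LB_k\le Ug(z^k)-g(z^k)\le e\varepsilon/3<\varepsilon,
$$

and the algorithm would have stopped in Step 2. Thus (4) counts all iterations. Finally, $2^n\le\max\{1,2\Theta(X^0)/r\}$ by the minimality of $n$. $\square$

## 5. A Worst-Case Example

Take $D=X^0=[1,2]^N$, $m=1$, $p=2N$, and

$$
g(x)=\sum_{i=1}^N\left(\frac{x_i}{2x_i+1}+\frac{x_i+1}{2x_i+1}\right)\equiv N.\tag{7}
$$

**Theorem 5.** *For every $\varepsilon>0$, the algorithm applied to (7) performs at least $(N/(50\varepsilon))^{N/2}-1$ iterations.*

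*Proof.* Let $X$ have midpoint $y$ and edge lengths $w_1,\dots,w_N$. Consider a term $g_j=f/h$ with $h=2x_i+1$. The range of $h$ on $X$ has endpoints $h(y)\pm w_i$, so $S(h(y))=\frac12\ln(h(y)^2-w_i^2)$. Since $T\ge\ln$ and $h(y)\le5$,

$$
e^{\varphi_j(y)}\ge g_j(y)\left(1-\frac{w_i^2}{h(y)^2}\right)^{-1/2}\ge g_j(y)\left(1+\frac{w_i^2}{50}\right).
$$

The two terms belonging to each $i$ sum to 1, so

$$
UB(X)\ge Ug(y)\ge N+\frac1{50}\sum_{i=1}^Nw_i^2.
$$

As $LB_k=N$ throughout, no rectangle is ever deleted. If the algorithm stops after $k$ iterations, the $k+1$ rectangles of $\Omega_k$ therefore cover a cube of volume 1. Each satisfies $\sum_iw_i^2\le50\varepsilon$, so by the arithmetic–geometric mean inequality each has volume at most $(50\varepsilon/N)^{N/2}$. The bound follows. $\square$

For a concrete comparison, let $N=1$ and $\varepsilon=10^{-6}$. Then $\lambda_{11}=5/3$ and $\lambda_{21}=7/6$, and we may take $L=5/3$. By (5),

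$$
\beta\le3e^{10/3}\left(\frac25\cdot\frac53+\frac23\cdot\frac76\right)<122
$$

for every rectangle, including $X^0$. Formula (6) thus allows at most 27 iterations, whereas Theorem 5 shows that at least 141 are needed.

## 6. Conclusions

Global convergence of the algorithm of [1] follows from the inequality $g\le Ug\le e^{L\Theta}g$ and a count of the large rectangles in the bisection tree. The proof also shows that the algorithm stops for every positive tolerance. Theorems 1–4 of [1] are recovered in full. Theorem 5 of [1] is false: in each dimension $N$, the worst-case growth of the iteration count on a fixed instance is of order $\varepsilon^{-N/2}$.
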